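\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\emp}[1]{\widehat{#1}}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\E}{\mathbf{E}}

\begin{document}

\title{One Step per Round: Short Proofs for Online Sparse Linear Regression under RIP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online sparse linear regression, a learner reads a few coordinates of each
example and competes with the best sparse linear predictor. Kale, Karnin, Liang
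and P\'al (2017) showed that restricted isometry assumptions make this problem
tractable, with regret $O(\log T)$ when the labels follow a noisy sparse linear
model and $\tilde O(T^{2/3})$ when they are arbitrary. We give short proofs of
both guarantees, under the same assumptions, by using simpler algorithms. The
first takes one projected gradient step per round. Its analysis is a scalar
recursion, and its regret bound is smaller than the original one. The second
draws its features from a single exponential weights distribution, and its
analysis is a telescoping sum.
\end{abstract}

\section{Introduction}

When every measurement has a price, a forecaster must decide what to measure as
well as what to predict. \emph{Online sparse linear regression} (OSLR) is a basic
model of this situation. In round $t=1,\dots,T$ the learner reads at most $k_0$
coordinates of a vector $x_t\in\R^d$, announces $\emp y_t$, and is told the label
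$y_t$. It is judged by
\[
\Regret_T=\sum_{t=1}^T(y_t-\emp y_t)^2-\min_{\norm{w}_0\le k}\sum_{t=1}^T(y_t-\ip{x_t}{w})^2 ,
\]
where $k\le k_0\le d$.

For unrestricted data, \citet{fkk} ruled out polynomial-time algorithms with
regret $O(T^{1-c})$, $c>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. \citet{kklp}
showed that the obstacle disappears for well-conditioned feature vectors. They
have two main results. Their Theorem~2 treats \emph{realizable} labels through an
errors-in-variables Dantzig selector. Their Theorem~9 treats \emph{agnostic}
labels through online weakly supermodular minimization. This paper gives a more
direct route to each guarantee.

\subsection{Summary of Results}

In the realizable model, \citet{kklp} state the high-probability regret bound
$O(k^2\log(d/\delta)(d/k_0)^3\log T)$. Theorem~\ref{thm:real} gives this bound
with $(d/k_0)^2$ in place of $(d/k_0)^3$. Much of the original argument is needed
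because the Dantzig selector is not sparse, while the restricted isometry property
(RIP) concerns only sparse vectors. We keep every iterate sparse and inside the
$\ell_1$ ball, so that RIP applies to it directly. One step then shrinks the error
by a constant factor, up to sampling noise, and we sum this inequality over time.
This removes the linear program, the feasibility and localization lemma, the cone
condition, the decomposition into sorted blocks, the sparsification lemma and the
epochs. No bound on the error of any individual iterate is needed.

In the agnostic setting, Theorem~\ref{thm:agn} gives the original bound
$\tilde O((\kappa^8dk^4/k_0)^{1/3}T^{2/3})$. Expanding a square replaces the
pseudoinverse calculation and the lemmas on weak supermodularity. One exponential
weights distribution replaces the stack of budgeted experts algorithms. The only
learning results we quote are two textbook bounds for ordinary square-loss
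prediction, neither of which involves sparsity.

The theorems of \citet{kklp} are phrased for particular algorithms, and ours are
different. In the realizable model some change is unavoidable: the original
algorithm, as printed, uses a biased estimate of the Gram matrix and can have
linear regret. Appendix~\ref{app:dantzig}, which is not needed for our theorems,
gives an example and a short analysis of the repaired Dantzig selector.

\subsection{Related work}

The realizable problem was also studied by \citet{ito}, who obtain $O(\sqrt T)$
regret for i.i.d.\ features, and by \citet{li}. The latter paper contains the only
other proof we know of a polylogarithmic bound with limited observations. It uses
a Dantzig selector with adaptive sampling, adaptive thresholds and an induction
over rounds. Its bound is of order $\log^2T$ in the horizon. On the other hand, it
needs only a compatibility condition and its leading term is linear in $d/k_0$,
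and we do not recover these two features. \citet{cao} study the minimax regret
without regularity assumptions.

Our realizable update is iterative hard thresholding \citep{bd}, and the
nearest-point argument in Lemma~\ref{lem:step} is its standard analysis
\citep[Chapter~6]{fr}. The closest algorithm is that of \citet{ys}, who threshold
gradient steps on the cumulative loss, with fully observed features and an
enlarged sparsity level. \citet{ms} use hard thresholding with limited
observations in an i.i.d.\ setting, and \citet{lw} run projected gradient descent
with a corrected Gram matrix for missing data. Weighting by pairwise inclusion
probabilities is also standard; see, e.g., \citet{li}. What we add is that one
such step per round, together with Lemma~\ref{lem:noise}, yields the whole regret
theorem.

In the agnostic setting we keep the mini-batches and the set functions of
\citet{kklp}, whose algorithm builds on the online greedy method of \citet{sg}.
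Lemma~\ref{lem:gain} is a form of a known progress bound for forward selection
\citep{ssz,dk}. The weights in our loss are in the spirit of non-oblivious local
search \citep{fw}. Independent draws from a single exponential weights
distribution are used by \citet{nt} for bandit submodular maximization. The
importance-weighted analysis of exponential weights is that of \citet{acfs}.

\subsection{Notation and Preliminaries}

We write $[d]=\{1,\dots,d\}$ and assume $d,T\ge2$. Logarithms are natural, and
$\tilde O$ hides polylogarithmic factors. The vector $x(S)$ agrees with $x$ on
$S\subseteq[d]$ and vanishes elsewhere, and $\R^S$ is the space of vectors
supported in $S$. The matrix with rows $x_1^\top,\dots,x_t^\top$ is $X_t$, and
$G_t=X_t^\top X_t/t$. As in \citet{kklp}, the feature vectors, and the labels in
the agnostic setting, form a fixed sequence.

\begin{definition}[Restricted Isometry Property]
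The matrix $X_t$ has RIP with parameters $(\epsilon,K)$ if
$\norm{X_tw}_2/\sqrt t\in[1-\epsilon,1+\epsilon]$ for all unit vectors $w$ with
$\norm w_0\le K$.
\end{definition}

Under RIP with parameters $(1/5,3k)$, the principal submatrices of $G_t$ of order
at most $3k$ have their eigenvalues in $[0.64,1.44]$. Therefore
\begin{equation}\label{eq:rip}
|\ip{u}{(I-G_t)u'}|\le0.44\,\norm u_2\norm{u'}_2
\qquad\text{whenever }|\operatorname{supp}u\cup\operatorname{supp}u'|\le3k .
\end{equation}

\subsection{Proper Online Sparse Linear Regression}

In the \emph{proper} variant (POSLR), the learner begins round $t$ by committing
to a $k$-sparse vector $w_t$ and a set $S_t$ of at most $k_0$ coordinates. It is
charged for the prediction $\emp y_t=\ip{x_t}{w_t}$ and sees only $x_t(S_t)$ and
$y_t$. Such a learner can be run in OSLR with budget $k_0+k$. Our realizable
algorithm is proper. Our agnostic algorithm, like that of \citet{kklp}, looks at
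the queried features before predicting, and so solves OSLR with budget $k_0$.

\section{Realizable Model}

In this model $y_t=\ip{x_t}{w^*}+\eta_t$. The $\eta_t$ are independent
$N(0,\sigma^2)$ variables, $\norm{x_t}_\infty\le1$, and $w^*$ lies in
\[
\K=\{w\in\R^d:\ \norm w_0\le k,\ \norm w_1\le1\}.
\]

\subsection{Algorithm}

We take $k_0\ge2$. The remaining case $k=k_0=1$ is treated at the end of
Appendix~\ref{app:real}. Put $r=d/k_0$. A uniformly random $k_0$-subset of $[d]$
contains both $i$ and $j$ with probability
\[
p_{ii}=\frac1r,\qquad p_{ij}=\frac{k_0(k_0-1)}{d(d-1)}\ge\frac1{2r^2}\quad(i\ne j).
\]
Independent uniform sets $S_1,S_2,\dots$ thus give unbiased estimates of $G_t$ and
$G_tw^*$:
\begin{equation}\label{eq:est}
\emp G_t(i,j)=\frac1t\sum_{s=1}^t\frac{\one[i,j\in S_s]}{p_{ij}}\,x_s(i)x_s(j),
\qquad
\emp h_t(i)=\frac1t\sum_{s=1}^t\frac{\one[i\in S_s]}{p_{ii}}\,x_s(i)y_s .
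\end{equation}

\begin{algorithm}[ht]
\caption{One projected step per round}\label{alg:real}
\begin{algorithmic}[1]
\STATE Set $w_1=0$.
\FOR{$t=1,2,\dots$}
\STATE Play $w_t$, query a uniformly random $k_0$-subset $S_t$, and update~\eqref{eq:est}.
\STATE Let $w_{t+1}$ be a point of $\K$ nearest in $\ell_2$ to $z_t=w_t+\emp h_t-\emp G_tw_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A nearest point to $z$ is found by keeping the set $A$ of its $k$ largest
coordinates in absolute value and projecting $z(A)$ onto the $\ell_1$ ball
\citep[cf.][]{bh}. Indeed, if $w\in\K$ has a nonzero entry outside $A$, then it
has a zero entry in $A$. Moving the former into the place of the latter, with the
sign of $z$ there, preserves the norms of $w$ and does not decrease $\ip zw$. A
round therefore takes time $O(d^2)$. The algorithm needs no knowledge of $T$,
$\sigma$, or the parameters $t_0$ and $\delta$ below.

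\subsection{Main Result}

\begin{theorem}\label{thm:real}
Suppose that $X_t$ has RIP with parameters $(1/5,3k)$ for all $t\ge t_0$, and let
$\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:real}
has
\[
\Regret_T=O\Big(t_0+k^2\,\frac d{k_0}\Big(\frac d{k_0}+\sigma^2\Big)\log(d/\delta)\log T\Big).
\]
In particular, if $t_0=O(k\log d\log T)$ and $\sigma=O(1)$, then
$\Regret_T=O\big(k^2\log(d/\delta)(d/k_0)^2\log T\big)$.
\end{theorem}

This implies the bound in Theorem~2 of \citet{kklp}, as well as the bound for
general $t_0$ and $\sigma$ in their appendix.

\subsection{Sketch of Proof}

The argument has three steps, which are proved in full in
Appendix~\ref{app:real}. Let $\Delta_t=w_t-w^*$. Let $\xi_t$ be the largest
absolute value of an entry of $\emp G_t-G_t$ or of $\emp h_t-G_tw^*$. Put
\[
v=2r^2+(1+\sigma)^2r,\qquad L=\log(4d^2/\delta),\qquad t_1=\lceil\max\{t_0,vL\}\rceil .
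\]
The first step is deterministic and is the only use of RIP.

\begin{lemma}[Contraction]\label{lem:step}
For $t\ge t_0$ we have
$\norm{\Delta_{t+1}}_2^2\le0.9\,\norm{\Delta_t}_2^2+320\,k\,\xi_t^2$.
\end{lemma}

Summing over $t$ bounds $\sum_t\norm{\Delta_t}_2^2$ in terms of $\sum_t\xi_t^2$.
We estimate the latter sum as a whole, which avoids a union bound over time.

\begin{lemma}[Sampling error]\label{lem:noise}
With probability at least $1-\delta$, $\sum_{t=t_1}^T\xi_t^2\le4vL\log T$.
\end{lemma}

The last step converts prediction error into regret. It follows the corresponding
step of \citet{kklp}.

\begin{lemma}\label{lem:regret}
For any POSLR algorithm, put $Q=\sum_{t=1}^T\ip{x_t}{\Delta_t}^2$. With probability
at least $1-2\delta$, $\Regret_T\le2Q+6\sigma^2k\log(2d/\delta)$.
\end{lemma}

\section{Agnostic Setting}

Now the labels are arbitrary numbers in $[-1,1]$. The assumption of \citet{kklp}
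on the features is the following.

\begin{definition}[Block Bounded Restricted Condition Number Property]
The feature vectors satisfy BBRCNP with parameters $(\kappa,K)$ and block length
$t_0\ge1$ if the design matrix $X$ of any $t_0$ or more consecutive rounds obeys
$\norm{Xu'}_2\le\kappa\norm{Xu}_2$ for all $K$-sparse unit vectors $u,u'$.
\end{definition}

We use only the case where $u'$ is a standard basis vector $e_j$:
\begin{equation}\label{eq:cond}
\norm{Xe_j}_2\norm u_2\le\kappa\norm{Xu}_2\qquad(j\in[d],\ \norm u_0\le K).
\end{equation}

\subsection{Algorithm}

Cut the rounds into $N=\lfloor T/B\rfloor$ batches of length $B$, and predict $0$
in any leftover rounds. If batch $b$ has design matrix $X$ and label vector $Y$,
let
\[
g_b(A)=\frac1B\min_{w\in\R^A}\norm{Y-Xw}_2^2\in[0,1].
\]
In each batch the algorithm predicts from $m<k_0$ sampled coordinates and spends
the rest of its budget on exploration. Put
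\[
\theta=\frac1{\kappa^2k},\qquad c_i=\theta(1-\theta)^{m-i},\qquad
q=\frac{k_0-m}d,\qquad\gamma=\sqrt{\frac{2q\log d}N}.
\]

\begin{algorithm}[ht]
\caption{Sampling features from one distribution}\label{alg:agn}
\begin{algorithmic}[1]
\STATE Let $\pi_1$ be uniform on $[d]$.
\FOR{$b=1,\dots,N$}
\STATE Draw $j_1,\dots,j_m$ independently from $\pi_b$. Put $A_{b,i}=\{j_1,\dots,j_i\}$ for $0\le i\le m$.
\STATE Independently draw a uniform $(k_0-m)$-subset $U_b$ of $[d]$.
\STATE Query $A_{b,m}\cup U_b$ throughout the batch. Predict from the features in
$A_{b,m}$, using the forecaster of Lemma~\ref{lem:ls} with $R=\kappa\sqrt{dB}$.
\STATE Let $\ell_b(j)=\sum_{i=1}^mc_i\,g_b(A_{b,i-1}\cup\{j\})$ and
$\emp\ell_b(j)=\ell_b(j)\one[j\in U_b]/q$.
\STATE Set $\pi_{b+1}(j)\propto\pi_b(j)\exp(-\gamma\emp\ell_b(j))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The vector $\emp\ell_b$ is computed by least squares on queried columns, so the
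algorithm runs in polynomial time. Since $\sum_ic_i\le1$, we have
$\ell_b(j)\in[0,1]$.

\subsection{Main Result}

\begin{theorem}\label{thm:agn}
Let $k_1=\frac13\kappa^2k\log T\le k_0$ and $B_0=(k_0T/(\kappa^2dk))^{1/3}$. Suppose
that BBRCNP holds with parameters $(\kappa,k_1+k)$ and block length $t_0\le B_0$.
Then Algorithm~\ref{alg:agn} with $B=\lceil B_0\rceil$ and $m=\lceil k_1\rceil-1$ has
\[
\E\Regret_T=\tilde O\Big(\Big(\frac{\kappa^8dk^4}{k_0}\Big)^{1/3}T^{2/3}\Big).
\]
\end{theorem}

The condition $k_1\le k_0$ is also present in \citet{kklp}, where $k_0$ is a
multiple of $k_1$.

\begin{proof}
We use three lemmas, proved in Appendix~\ref{app:agn}. Fix a set $V$ of exactly
$k$ coordinates that supports a best $k$-sparse predictor. Adding a random element
of $V$ closes, on average, a fraction $\theta$ of the gap to $V$.

\begin{lemma}\label{lem:gain}
If $|A|\le m$, then
$\frac1k\sum_{j\in V}g_b(A\cup\{j\})\le(1-\theta)g_b(A)+\theta g_b(V)$.
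\end{lemma}

The weights $c_i$ are chosen so that $m$ of these inequalities telescope.

\begin{lemma}\label{lem:tele}
$\E\sum_{b=1}^N\big(g_b(A_{b,m})-g_b(V)\big)\le N(1-\theta)^m+\theta^{-1}\sqrt{2N\log(d)/q}$.
\end{lemma}

Within a batch we need ordinary online least squares. BBRCNP is invariant under
rescaling of the features, so it does not bound the norm of the comparator, which
enters the usual regret bound. This term is omitted in \citet{kklp}. The following
scale-free version accounts for it.

\begin{lemma}\label{lem:ls}
Given $B$ and $R\ge1$, there is a polynomial-time forecaster with the following
property. On any $B$ examples $(z_t,y_t)$ of dimension at most $m$ with
$|y_t|\le1$, its square-loss regret is at most $3+8\log(B+1)+m\log(1+B^3R^4)$
against every $w$ with $\norm w_2\max_t\norm{z_t}_2\le R$.
\end{lemma}

The least squares vector $w$ on $A_{b,m}$ has $\norm{Xw}_2\le\norm Y_2\le\sqrt B$.
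By~\eqref{eq:cond}, $|x_t(j)|\,\norm w_2\le\kappa\sqrt B$ for every $j$ and every
$t$ in the batch, so Lemma~\ref{lem:ls} applies to $w$. Moreover, $B\sum_bg_b(V)$
is at most the total loss of the best $k$-sparse predictor. Hence
\[
\E\Regret_T\le T(1-\theta)^m+\kappa^2k\sqrt{2BT\log(d)/q}+\tilde O\big((m+1)T/B\big)+B .
\]
The first term is at most $Te^{-\theta(k_1-1)}\le eT^{2/3}$, and the last is at
most $2T^{1/3}$. Since $k_0\ge m+1$, we have $(k_0-m)(m+1)\ge k_0$, that is,
$1/q\le(m+1)d/k_0$. With $m+1=\tilde O(\kappa^2k)$ and $B_0\le B\le2B_0$, both
middle terms are $\tilde O((\kappa^2k)^{4/3}(d/k_0)^{1/3}T^{2/3})$.
\end{proof}

\section{Conclusions and Future Work}

Each guarantee of \citet{kklp} follows from a one-step inequality and a summation.
In the realizable model the step is a sparse projection, and in the agnostic
setting it is the addition of one coordinate. We leave two questions. Can the
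adaptive sampling of \citet{li} be combined with Algorithm~\ref{alg:real}, with an
equally short analysis, to make the leading term linear in $d/k_0$? Can an
efficient algorithm attain regret $\tilde O(\sqrt T)$ under BBRCNP alone?

\begin{thebibliography}{99}\small

\bibitem[Auer et~al.(2002)]{acfs}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed
bandit problem. \emph{SIAM J. Comput.}, 32, 2002.

\bibitem[Beck and Hallak(2016)]{bh}
A.~Beck and N.~Hallak. On the minimization over sparse symmetric sets:
projections, optimality conditions, and algorithms. \emph{Math. Oper. Res.}, 41, 2016.

\bibitem[Blumensath and Davies(2009)]{bd}
T.~Blumensath and M.~Davies. Iterative hard thresholding for compressed sensing.
\emph{Appl. Comput. Harmon. Anal.}, 27, 2009.

\bibitem[Cai and Zhang(2013)]{cz}
T.~T.~Cai and A.~Zhang. Compressed sensing and affine rank minimization under
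restricted isometry. \emph{IEEE Trans. Signal Process.}, 61, 2013.

\bibitem[Cao et~al.(2026)]{cao}
X.~Cao, J.~Li, L.~Liang, M.~Xu and X.~Zhang. New lower bound and upper bounds on
the regret for online sparse linear regression. arXiv:2610.11551, 2026.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge
University Press, 2006.

\bibitem[Das and Kempe(2011)]{dk}
A.~Das and D.~Kempe. Submodular meets spectral: greedy algorithms for subset
selection, sparse approximation and dictionary selection. In \emph{ICML}, 2011.

\bibitem[Filmus and Ward(2014)]{fw}
Y.~Filmus and J.~Ward. Monotone submodular maximization over a matroid via
non-oblivious local search. \emph{SIAM J. Comput.}, 43, 2014.

\bibitem[Foster et~al.(2016)]{fkk}
D.~Foster, S.~Kale and H.~Karloff. Online sparse linear regression. In
\emph{COLT}, 2016. arXiv:1603.02250.

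\bibitem[Foucart and Rauhut(2013)]{fr}
S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive
Sensing}. Birkh\"auser, 2013.

\bibitem[Ito et~al.(2017)]{ito}
S.~Ito, D.~Hatano, H.~Sumita, A.~Yabe, T.~Fukunaga, N.~Kakimura and
K.~Kawarabayashi. Efficient sublinear-regret algorithms for online sparse linear
regression with limited observation. In \emph{NIPS}, 2017.

\bibitem[Kale et~al.(2017)]{kklp}
S.~Kale, Z.~Karnin, T.~Liang and D.~P\'al. Adaptive feature selection:
computationally efficient online sparse linear regression under RIP. In
\emph{ICML}, 2017. arXiv:1706.04690.

\bibitem[Li et~al.(2025)]{li}
J.~Li, S.~Liao, Z.~Xu and L.~Nie. A polynomial-time algorithm for online sparse
linear regression with improved regret bound under weaker conditions. In
\emph{COLT}, 2025. arXiv:2510.27177.

\bibitem[Loh and Wainwright(2012)]{lw}
P.-L.~Loh and M.~Wainwright. High-dimensional regression with noisy and missing
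data: provable guarantees with nonconvexity. \emph{Ann. Statist.}, 40, 2012.

\bibitem[Murata and Suzuki(2018)]{ms}
T.~Murata and T.~Suzuki. Sample efficient stochastic gradient iterative hard
thresholding method for stochastic sparse linear regression with limited attribute
observation. In \emph{NeurIPS}, 2018. arXiv:1809.01765.

\bibitem[Nikolaou and Terzi(2026)]{nt}
I.~Nikolaou and E.~Terzi. Efficient online submodular maximization with bandit
feedback. arXiv:2611.11808, 2026.

\bibitem[Shalev-Shwartz et~al.(2010)]{ssz}
S.~Shalev-Shwartz, N.~Srebro and T.~Zhang. Trading accuracy for sparsity in
optimization problems with sparsity constraints. \emph{SIAM J. Optim.}, 20, 2010.

\bibitem[Streeter and Golovin(2008)]{sg}
M.~Streeter and D.~Golovin. An online algorithm for maximizing submodular
functions. In \emph{NIPS}, 2008.

\bibitem[Yang and Sun(2026)]{ys}
S.~Yang and Q.~Sun. Online generalized sparse regression: how does
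overparametrization help? arXiv:2608.17466, 2026.

\end{thebibliography}

\appendix

\section{Proofs for Realizable Setting}\label{app:real}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We have $z_t-w^*=(I-G_t)\Delta_t+\zeta$, where
$\zeta=(\emp h_t-G_tw^*)-(\emp G_t-G_t)w_t$. Since $\norm{w_t}_1\le1$, we have
$\norm\zeta_\infty\le2\xi_t$. Since $w^*\in\K$, we have
$\norm{w_{t+1}-z_t}_2^2\le\norm{w^*-z_t}_2^2$, which expands to the first
inequality in
\[
\norm{\Delta_{t+1}}_2^2\le2\ip{\Delta_{t+1}}{z_t-w^*}
\le\norm{\Delta_{t+1}}_2\big(0.88\,\norm{\Delta_t}_2+4\sqrt{2k}\,\xi_t\big).
\]
The second inequality uses~\eqref{eq:rip}, as $w_t$, $w_{t+1}$ and $w^*$ together
occupy at most $3k$ coordinates, and
$\norm{\Delta_{t+1}}_1\le\sqrt{2k}\norm{\Delta_{t+1}}_2$. Cancel
$\norm{\Delta_{t+1}}_2$, square, and apply the convexity bound
$(0.9a+b)^2\le0.9a^2+10b^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
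Every entry in~\eqref{eq:est} is an average of $t$ independent variables of the
form $Z=JW/p$. Here $J\sim\mathrm{Bernoulli}(p)$ is independent of
$W\sim N(a,s^2)$, and $|a|\le1$. For $\emp G_t$ we have $s=0$, and for $\emp h_t$
we have $s\le\sigma$ and $p=1/r$. In both cases $(1+s)^2/p\le v$.

Let $|\lambda|\le1/v$, so that $\beta=|\lambda|/p\le1/(1+s)$. Then
$u=\lambda a/p+\beta^2s^2/2$ satisfies $|u|\le\beta(1+s/2)\le1$, and
\[
\E e^{\lambda Z}=1+p(e^u-1)\le1+p(u+u^2)\le1+\lambda a+p\beta^2(1+s)^2
\le e^{\lambda a+v\lambda^2}.
\]
There are at most $2d^2$ entries, so independence gives
$\E\cosh(\lambda t\xi_t)\le2d^2e^{v\lambda^2t}$. For $t\ge t_1$ we may take
$\lambda=\sqrt{L/(vt)}$, which yields
\begin{equation}\label{eq:cosh}
\E\cosh\sqrt{Lt\xi_t^2/v}\le2d^2e^L\le\delta\cosh(2L).
\end{equation}
We may assume $t_1\le T$. Let $H=\sum_{t=t_1}^T1/t$, so that $H\le\log T$ as
$t_1\ge2$. The function $x\mapsto\cosh\sqrt x$ is convex on $[0,\infty)$, because
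its power series has positive coefficients. Averaging~\eqref{eq:cosh} with weights
$1/(tH)$ and applying Jensen's inequality, we get
\[
\E\cosh\Big(\frac L{vH}\sum_{t=t_1}^T\xi_t^2\Big)^{1/2}\le\delta\cosh(2L),
\]
where the square root is the argument of $\cosh$. By Markov's inequality this
argument is at most $2L$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
If $\sigma=0$ then $\Regret_T=Q$, so let $\sigma>0$. Put $a_t=\ip{x_t}{\Delta_t}$
and $\eta=(\eta_1,\dots,\eta_T)$. The learner's loss is
$\norm\eta_2^2-2\sum_t\eta_ta_t+Q$. For a $k$-subset $A$ of $[d]$, let $P_A$ be the
orthogonal projection onto the span of the columns of $X_T$ indexed by
$A\cup\operatorname{supp}w^*$. Any $w\in\R^A$ has loss
$\norm{\eta-X_T(w-w^*)}_2^2\ge\norm\eta_2^2-\norm{P_A\eta}_2^2$. Thus
\[
\Regret_T\le Q-2\sum_t\eta_ta_t+\max_A\norm{P_A\eta}_2^2 .
\]
Since $a_t$ is determined before $\eta_t$ is drawn, and $P_A$ has rank at most
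$2k$, Gaussian integration gives
\[
\E\exp\Big(\frac{-2\sum_t\eta_ta_t-Q}{2\sigma^2}\Big)=1,\qquad
\E\sum_A\exp\Big(\frac{\norm{P_A\eta}_2^2}{4\sigma^2}\Big)\le(2d)^k .
\]
By Markov's inequality, each of the bounds
$-2\sum_t\eta_ta_t\le Q+2\sigma^2\log(1/\delta)$ and
$\max_A\norm{P_A\eta}_2^2\le4\sigma^2\log((2d)^k/\delta)$ fails with probability at
most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
For all $t$ we have
$|\ip{x_t}{\Delta_t}|\le\norm{\Delta_t}_1\le\min\{2,\sqrt{2k}\norm{\Delta_t}_2\}$.
Let $M=\sum_{t=t_1}^T\norm{\Delta_t}_2^2$. Summing Lemma~\ref{lem:step} gives
$M\le4+0.9M+320k\sum_{t=t_1}^T\xi_t^2$. On the event of Lemma~\ref{lem:noise},
therefore,
\[
Q\le4t_1+2kM=O(t_0+k^2vL\log T).
\]
Apply Lemma~\ref{lem:regret}, note that $v=O(r^2+\sigma^2r)$, and replace $\delta$
by $\delta/3$.
\end{proof}

\paragraph{The case $k=k_0=1$.}
No pairs are observed, so we drop the off-diagonal entries from~\eqref{eq:est} and
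from $\xi_t$, and change line~4 of Algorithm~\ref{alg:real}. Let $i$ maximize
$|\emp h_t(i)|$, and put $w_{t+1}=ce_i$, where $c$ is
$\emp h_t(i)/\max\{\emp G_t(i,i),0.64\}$ clipped to $[-1,1]$. Write $w^*=ae_j$ and
let $t\ge t_0$. If $i=j$, then $|c-a|\le2\xi_t/0.64$. If $i\ne j$, then
$0.64|a|-\xi_t\le|\emp h_t(j)|\le|\emp h_t(i)|\le0.44|a|+\xi_t$, so
$|a|\le10\xi_t$ and $|c|\le9\xi_t$. In both cases the conclusion of
Lemma~\ref{lem:step} holds, and the rest of the proof is unchanged.

\section{Proofs for Agnostic Setting}\label{app:agn}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Let $w_A$ and $w_V$ be least squares vectors of the batch on $A$ and $V$. Put
$u=w_V-w_A$ and $\rho=Y-Xw_A$. The residual $\rho$ is orthogonal to the columns in
$A$. Since $\norm u_0\le m+k$, inequality~\eqref{eq:cond} gives
$\norm{Xu}_2^2\ge\kappa^{-2}\sum_ju(j)^2\norm{Xe_j}_2^2$. Hence
\begin{align*}
B\big(g_b(A)-g_b(V)\big)&=2\ip\rho{Xu}-\norm{Xu}_2^2
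\le\sum_{j\in V}\Big(2u(j)\ip\rho{Xe_j}-\kappa^{-2}u(j)^2\norm{Xe_j}_2^2\Big)\\
&=\kappa^2\sum_{j\in V}\Big(\norm\rho_2^2-\norm{\rho-\kappa^{-2}u(j)Xe_j}_2^2\Big)
\le\kappa^2B\sum_{j\in V}\big(g_b(A)-g_b(A\cup\{j\})\big).
\end{align*}
Divide by $\kappa^2kB$ and rearrange.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tele}]
Fix $b$ and let $D_i=\E g_b(A_{b,i})-g_b(V)$. Given $\pi_b$ and $A_{b,i-1}$, the
coordinate $j_i$ has law $\pi_b$. Thus
$\E\ip{\pi_b}{\ell_b}=\sum_ic_i\E g_b(A_{b,i})$, and Lemma~\ref{lem:gain} gives
\begin{equation}\label{eq:tele}
\E\Big[\ip{\pi_b}{\ell_b}-\frac1k\sum_{j\in V}\ell_b(j)\Big]
\ge\sum_{i=1}^mc_i\big(D_i-(1-\theta)D_{i-1}\big)
=\theta\big(D_m-(1-\theta)^mD_0\big).
\end{equation}
Next, $e^{-x}\le1-x+x^2/2$ for $x\ge0$. With functions of vectors taken entrywise,
every $j$ therefore satisfies
\[
\frac1d\,e^{-\gamma\sum_b\emp\ell_b(j)}\le\prod_b\ip{\pi_b}{e^{-\gamma\emp\ell_b}}
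\le\exp\Big(-\gamma\sum_b\ip{\pi_b}{\emp\ell_b}+\frac{\gamma^2}2\sum_b\ip{\pi_b}{\emp\ell_b^{\,2}}\Big).
\]
Given $\pi_b$ and $\ell_b$, the variable $\emp\ell_b(j)$ has mean $\ell_b(j)$ and
second moment at most $1/q$. Taking logarithms and then expectations,
\[
\E\sum_b\big(\ip{\pi_b}{\ell_b}-\ell_b(j)\big)\le\frac{\log d}\gamma+\frac{\gamma N}{2q}
=\sqrt{2N\log(d)/q}.
\]
Average this over $j\in V$, compare with the sum of~\eqref{eq:tele} over $b$, and
use $D_0\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
We quote two facts on the square loss with labels in $[-1,1]$ from \citet{cbl}.
\begin{enumerate}
\item[(a)] On at most $B$ examples of dimension at most $m$, the
Vovk--Azoury--Warmuth forecaster has regret at most
$\norm u_2^2+m\log(1+B\max_t\norm{z_t}_2^2)$ against every $u$ (Theorem~11.8).
Clipping its predictions to $[-1,1]$ preserves this bound.
\item[(b)] The exponentially weighted average, with rate $1/8$, of $n$ experts
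predicting in $[-1,1]$ has regret at most $8\log n$ against each of them
(Section~3.3).
\end{enumerate}
Apply (b) to experts $\tau=1,\dots,B+1$. Expert $\tau$ predicts $0$ before round
$\tau$. From round $\tau$ on, it runs the clipped forecaster (a) on the features
$z_t'=Rz_t/\norm{z_\tau}_2$. If $z_\tau=0$, it continues to predict $0$.

Given $w$, let $\tau$ be the first round with $\norm w_2\norm{z_\tau}_2\ge1/B$, or
$B+1$ if there is none. Before round $\tau$ we have $|\ip{z_t}w|<1/B$, so
predicting $0$ costs at most $2$ more than $w$ in total. From round $\tau$ on,
$\ip{z_t}w=\ip{z_t'}u$ with $u=\norm{z_\tau}_2\,w/R$. Here $\norm u_2\le1$ and
$\norm{z_t'}_2\le R^2B$, so (a) bounds the remaining regret of expert $\tau$ by
$1+m\log(1+B^3R^4)$.
\end{proof}

\section{The Original Dantzig Selector}\label{app:dantzig}

\paragraph{Why a repair is needed.}
Algorithm~1 of \citet{kklp} weights an observed off-diagonal product by $r^2$,
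whereas unbiasedness requires $1/p_{ij}$. Take $d=3$, $k_0=2$, $k=1$, $\sigma=0$
and $w^*=e_1$. Let the features repeat with period $80$, each period containing
nine copies of every vector in $\{\pm1\}^3$ and eight further copies of $(1,1,1)$.
Then $G_t$ tends to the matrix with diagonal $1$ and off-diagonal entries $0.1$.
Its eigenvalues are $0.9$, $0.9$ and $1.2$, so RIP holds for all large $t$.

The estimated Gram matrix, however, tends almost surely to the invertible matrix
$G'$ with diagonal $1$ and off-diagonal entries $0.075$. The tolerance of the
linear program tends to $0$, so its solution tends to
$(G')^{-1}(1,0.1,0.1)^\top\approx(0.9965,0.0235,0.0235)^\top$. After truncation to
one coordinate, the loss per round tends to a positive constant, while $w^*$ has
loss $0$.

\paragraph{The repaired selector.}
With the estimates~\eqref{eq:est}, the Dantzig selector also has a short analysis.
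The split of the error into a head and a single tail follows \citet{cz}.

\begin{lemma}\label{lem:dantzig}
Let $t\ge t_0$ and $\lambda\ge2\xi_t$. Let $\emp w$ minimize $\norm w_1$ subject to
$\norm{\emp h_t-\emp G_tw}_\infty\le\lambda$, and let $\widetilde w$ keep its $k$
largest entries in absolute value. Then $\norm{\widetilde w-w^*}_1\le68k\lambda$.
\end{lemma}

\begin{proof}
The vector $w^*$ is feasible, so $\norm{\emp w}_1\le\norm{w^*}_1\le1$. Hence
$\Delta=\emp w-w^*$ satisfies $\norm{G_t\Delta}_\infty\le\lambda+2\xi_t\le2\lambda$,
and has at least half of its $\ell_1$ mass on $\operatorname{supp}w^*$. Write
$\Delta=u+u'$, where $u$ keeps the $k$ largest entries. Then
$\norm{u'}_1\le\norm u_1$ and $\norm{u'}_\infty\le\norm u_1/k$. Let $z=(I-G_t)u$,
and let $A$ index its $k$ largest entries. By the two bounds on $u'$
and~\eqref{eq:rip},
\[
\ip z{u'}\le\frac{\norm u_1}k\norm{z(A)}_1\le\norm u_2\norm{z(A)}_2\le0.44\,\norm u_2^2 .
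\]
Consequently
\[
\norm u_2^2=\ip u{G_t\Delta}+\ip zu+\ip z{u'}\le2\lambda\sqrt k\,\norm u_2+0.88\,\norm u_2^2 .
\]
So $\norm u_2\le17\lambda\sqrt k$ and $\norm\Delta_1\le2\sqrt k\norm u_2\le34k\lambda$.
Finally, $\widetilde w$ is a best $k$-sparse approximation of $\emp w$ in $\ell_1$,
so $\norm{\widetilde w-\emp w}_1\le\norm\Delta_1$.
\end{proof}

Now define $L$ and $t_1$ with $\delta/\log_2(2T)$ in place of $\delta$. Start with
the predictor $0$, and recompute $\widetilde w$ with $\lambda=4\sqrt{vL/t}$ after
every round $t\ge t_1$ that is a power of two. By~\eqref{eq:cosh}, Markov's
inequality and a union bound, $\lambda\ge2\xi_t$ at all these times with
probability at least $1-\delta$. Lemmas~\ref{lem:dantzig} and~\ref{lem:regret} then
give regret $O(t_0+k^2v\log(d\log(2T)/\delta)\log T)$ with probability at least
$1-3\delta$. This recovers, for the repaired selector, the bound derived in the
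appendix of \citet{kklp}.

\end{document}
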